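# Optimizing Adaptive Experiments: An Elementary Proof of Universal Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

An experimenter who tests treatments and then deploys one must weigh the cost of testing against the cost of a wrong deployment. Qin and Russo (2024) determined the optimal cost in large populations and the sampling proportions that attain it. This paper gives a short, self-contained proof of their characterization, for all regular one-dimensional exponential families and all of their cost functions. The main observation is that the evidence for a wrong arm never exceeds the sum of two independent random variables with exponential tails. Chernoff's inequality is therefore the only concentration result required. The proof also dispenses with Karush–Kuhn–Tucker conditions and tracking lemmas, and it covers a wider class of stopping thresholds.

## 1 Introduction

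Many adaptive experiments end with a commitment. The experimenter assigns treatments one individual at a time, stops, and gives a single treatment to everyone who remains. Regret minimization measures the quality of the assignments, while best-arm identification measures the time needed to commit.

Qin and Russo (2024), henceforth QR, combine these concerns in one objective. Their main result has two parts. Theorem 3 of QR identifies the limiting sampling proportions under which a likelihood-ratio stopping rule is asymptotically efficient. Theorem 4 gives a formula for the optimal cost in the style of Lai and Robbins (1985).

The original proof solves a two-player game, imports a time-uniform deviation inequality built from mixture martingales, and analyzes a tracking algorithm. Those tools deliver guarantees that hold across all problem instances at once. Efficiency, however, is checked one instance at a time. We use this fact to shorten the argument.

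### 1.1 Contributions

We prove both theorems under their original assumptions. Three steps account for the simplification.

1. **A pathwise bound on misleading evidence.** Fix a level between the best mean and the other means. A wrong deployment requires sample means to cross that level, and the chance of a crossing decays geometrically with the sample size. A union bound then controls the error at all times (Proposition 3). This replaces the inequality of Kaufmann and Koolen (2021) and the estimates of its calibration function.

2. **A non-adaptive benchmark.** To show that an efficient policy attains the optimal cost at a given instance, it is enough to compare it with a policy that draws arms independently from a fixed distribution. The two theorems thus need neither a tracking algorithm nor continuity of the optimal proportions.

3. **One identity for the allocation problem.** Equation (12) writes the cost of any allocation as a weighted sum of information terms and nonnegative remainders. Optimality and uniqueness of the optimal proportions follow without differentiation.

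For completeness, we also give short proofs that an efficient policy exists and that QR's game has a unique equilibrium. Neither is used in proving the two theorems.

**Limitations of the argument.** The constant in our error bound depends on the instance. We do not recover the uniform $1/n$ error guarantee of QR's particular threshold, which is not part of either theorem. We also do not revisit their separate results on top-two Thompson sampling and the Pareto frontier.

## 2 A two-arm teaser

Consider two unit-variance Gaussian arms with means $\mu>0$ and $-\mu$. Let $\bar X_{s,i}$ be the average of the first $s$ outcomes of arm $i$. However the arms are sampled, the log generalized likelihood ratio in favor of arm 2 is always at most $W_1+W_2$, where

$$W_1=\sup_{s\ge1}\tfrac s2\min\{\bar X_{s,1},0\}^2,\qquad W_2=\sup_{s\ge1}\tfrac s2\max\{\bar X_{s,2},0\}^2 .$$

The $s$-th term of either supremum exceeds $z\ge0$ with probability at most $e^{-z-s\mu^2/2}$. This is summable in $s$, so both variables have tails of order $e^{-z}$. They are independent, so their sum exceeds $\gamma$ with probability $O(\gamma e^{-\gamma})$. In a population of size $n$, a threshold slightly above $\ln n$ therefore makes the expected cost of a wrong deployment $o(\ln n)$.

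## 3 Literature review

The general approach to sequential design goes back to Chernoff (1959). It was developed for selection problems by Chan and Lai (2006) and Garivier and Kaufmann (2016). Balance conditions for optimal proportions also appear in Glynn and Juneja (2004) and Russo (2020). Kanarios, Zhang and Ying (2024) treat sampling costs under a fixed confidence constraint, and note that optimal policies must match the optimal proportions in expectation. Qin and You (2023) study related allocation problems through duality.

Our treatment of the allocation problem borrows from several sources. The existence step is the scalar reduction of Garivier and Kaufmann (2016), without its monotonicity analysis. The first equality in (12) is QR's observation that the skeptic in their game can make the experimenter indifferent. The second is the decomposition of a Bregman divergence around a mean (Banerjee et al., 2005); Balsubramani (2026) also discusses this Bregman structure in best-arm identification. Combining the two equalities yields uniqueness directly.

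Error bounds for likelihood-ratio stopping usually rest on peeling (Magureanu, Combes and Proutiere, 2014) or on mixtures (Kaufmann and Koolen, 2021). Our one-arm estimate (14) instead adapts the union bound used to analyze KL-UCB in Lattimore and Szepesvári (2020, Chapter 10). We are not aware of an earlier proof of QR's theorems that uses the pathwise bound (15) or the non-adaptive benchmark.

The remaining steps are standard, and we include their proofs. The change of measure is that of Kaufmann, Cappé and Garivier (2016). Taking limit points of the sample counts before varying the alternative is familiar from structured bandits (e.g., Lattimore and Szepesvári, 2017). The stopping-time bound follows Qin, Klabjan and Russo (2017), Shang et al. (2020) and QR. Appendix F uses a variant of Garivier and Kaufmann's cumulative tracking.

## 4 Problem formulation

We use QR's model, with $k\ge2$ arms and $n$ individuals. At each time $t=0,\dots,n-1$, a *policy* $\pi$ does one of two things. It assigns an arm $I_t\in[k]$ and observes a fresh outcome from that arm, or it stops and deploys an arm to all remaining individuals. Decisions may depend on $n$, on past observations and on independent randomization.

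Write $\tau$ for the stopping time, with $\tau=n$ if the policy never stops, and $\hat I_\tau$ for the deployed arm. Let $N_{t,i}$ count the samples of arm $i$ before time $t$, and let $m_{t,i}$ be their average (zero if there are none). The empirical allocation is $\boldsymbol p_t=\boldsymbol N_t/t$.

### 4.1 Restrictions on outcome distributions

Outcomes come from a nondegenerate regular exponential family, with densities $\exp(\eta(\theta)y-b(\theta))$ relative to a measure $\rho$. The parameter $\theta$ is the mean. It ranges over an open interval $\mathcal I$, the interior of the convex hull of the support. The functions $\eta$ and $b$ are continuous, and $\eta$ is strictly increasing. The set of instances $\Theta$ consists of the vectors $\boldsymbol\theta\in\mathcal I^k$ with a unique largest entry, whose index is $I^*=I^*(\boldsymbol\theta)$.

The Kullback–Leibler divergence between the distributions with means $m$ and $x$ is

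$$d(m,x)=\phi(m)-\eta(x)m+b(x),\qquad \phi(m)=\sup_{v\in\mathcal I}\{\eta(v)m-b(v)\}.\tag{1}$$

On $\mathcal I^2$ it is continuous and vanishes only on the diagonal. Formula (1) also covers a sample mean $m$ at an endpoint of $\mathcal I$. Such a value has positive probability only if $\rho(\{m\})>0$, and then $\phi(m)\le-\ln\rho(\{m\})<\infty$.

Substituting (1) verifies the three-point identity

$$d(m,x)=d(m,y)+d(y,x)+(m-y)\big(\eta(y)-\eta(x)\big),\qquad x,y\in\mathcal I.\tag{2}$$

In particular,

$$d(m,x)\ge d(m,y)+d(y,x)\quad\text{whenever $y$ lies between $m$ and $x$.}\tag{3}$$

We use Chernoff's inequality in its usual form. If $\bar X_s$ is the average of $s$ independent outcomes with mean $\theta$, then

$$\mathbb P(\bar X_s\ge a)\le e^{-s\,d(a,\theta)}\ \text{ for } a\ge\theta,\qquad \mathbb P(\bar X_s\le a)\le e^{-s\,d(a,\theta)}\ \text{ for } a\le\theta.\tag{4}$$

### 4.2 Generalized objectives

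Assigning arm $i$ costs $C_i(\boldsymbol\theta)$ during the experiment and $\Delta_i(\boldsymbol\theta)$ afterward. The objective is

$$\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)=\mathbb E_{\boldsymbol\theta}\Big[\sum_{i\in[k]}C_i(\boldsymbol\theta)N_{\tau,i}+(n-\tau)\Delta_{\hat I_\tau}(\boldsymbol\theta)\Big].\tag{5}$$

**Assumption 1.** On $\Theta$, we have $\Delta_{I^*}=0$ and $\Delta_j>0$ for $j\ne I^*$.

**Assumption 2.** On $\Theta$, each $C_i$ is strictly positive and continuous.

Continuity of $C_i$ is used only in Proposition 1.

### 4.3 Large population asymptotics

**Definition 1 (Consistent policy).** A policy $\pi$ is consistent if $\ln\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)/\ln n\to0$ for every $\boldsymbol\theta\in\Theta$.

**Definition 2 (Universally efficient policy).** A policy $\pi^*$ is universally efficient if, for every consistent $\pi$ and every $\boldsymbol\theta\in\Theta$,

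$$\limsup_{n\to\infty}\frac{\mathrm{Cost}_{\boldsymbol\theta}(n,\pi^*)}{\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)}\le1 .$$

## 5 Main results

### 5.1 An algorithm template

For weights $u,v\ge0$, the weighted Chernoff information between arms $i$ and $j$ is

$$D_{\boldsymbol\theta,i,j}(u,v)=\inf_{x\in\mathcal I}\{u\,d(\theta_i,x)+v\,d(\theta_j,x)\}.\tag{6}$$

Let $\bar\theta=(u\theta_i+v\theta_j)/(u+v)$, with $\bar\theta=\theta_j$ if $u=v=0$. Apply (2) with $y=\bar\theta$ to both terms in (6). The linear parts cancel, so the infimum is attained at $\bar\theta$ and

$$u\,d(\theta_i,x)+v\,d(\theta_j,x)=D_{\boldsymbol\theta,i,j}(u,v)+(u+v)\,d(\bar\theta,x).\tag{7}$$

An *allocation rule* maps each history to a distribution over arms, without reference to $n$. Let $\hat I_t\in\arg\max_i m_{t,i}$. The stopping statistic is

$$G_t=t\cdot\min_{j\ne\hat I_t}D_{\boldsymbol m_t,\hat I_t,j}\big(p_{t,\hat I_t},p_{t,j}\big),$$

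with $G_t=0$ until every arm has been sampled.

> **Algorithm 1 (QR's general template).** Assign arms according to the allocation rule. Stop at the first $t\in\{1,\dots,n-1\}$ with $G_t\ge\gamma_t(n)$, and deploy $\hat I_t$. If there is no such $t$, set $\tau=n$.

Let $\underline\gamma_n$ and $\overline\gamma_n$ be the minimum and maximum of $\gamma_t(n)$ over $1\le t<n$. We allow any thresholds satisfying

$$\underline\gamma_n-\ln n\to\infty\qquad\text{and}\qquad\overline\gamma_n/\ln n\to1.\tag{8}$$

QR use

$$\gamma_t(n)=\ln\big(n(k-1)\big)+6\ln\Big(\tfrac12\ln\big(n(k-1)\big)+2\Big)+6\ln\big(\ln(t/2)+1\big)+14 .$$

The second term tends to infinity, the third is bounded below, and both are $O(\ln\ln n)$ for $1\le t<n$. Hence their choice satisfies (8). So does the time-independent threshold $\ln n+\ln\ln\ln n$.

### 5.2 Properties of an efficient allocation

Convergence of $\boldsymbol p_t$ refers to the path obtained by running the allocation rule forever.

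**Definition 3 (Strong convergence).** The allocation $\boldsymbol p_t$ converges strongly to $\boldsymbol p$ if, for each $\epsilon>0$, there is a random time $L\ge1$ with $\mathbb E[L]<\infty$ such that $\|\boldsymbol p_t-\boldsymbol p\|_\infty\le\epsilon$ for all $t\ge L$.

**Theorem 1 (Optimality condition of allocation rules; QR, Theorem 3).** *For each $\boldsymbol\theta\in\Theta$, exactly one probability vector $\boldsymbol p^*=\boldsymbol p^*(\boldsymbol\theta)$ satisfies the information balance condition*

$$D_{\boldsymbol\theta,I^*,i}(p^*_{I^*},p^*_i)=D_{\boldsymbol\theta,I^*,j}(p^*_{I^*},p^*_j)\qquad\text{for all } i,j\ne I^*\tag{9}$$

*and the exploitation rate condition*

$$\sum_{j\ne I^*}\frac{C_j(\boldsymbol\theta)\,d(\theta_{I^*},x_j)}{C_{I^*}(\boldsymbol\theta)\,d(\theta_j,x_j)}=1,\qquad\text{where } x_j=\frac{p^*_{I^*}\theta_{I^*}+p^*_j\theta_j}{p^*_{I^*}+p^*_j}.\tag{10}$$

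*Its entries are strictly positive. Moreover:*

*(a) If $\boldsymbol p_t$ converges strongly to $\boldsymbol p^*(\boldsymbol\theta)$ under every $\boldsymbol\theta\in\Theta$, then Algorithm 1 is universally efficient.*

*(b) If under some $\boldsymbol\theta\in\Theta$ it converges strongly to a different probability vector, then Algorithm 1 is not universally efficient.*

### 5.3 A Lai–Robbins-type formula

With $x_j$ as in (10), define

$$\lambda_j=\frac{C_j(\boldsymbol\theta)}{d(\theta_j,x_j)},\qquad\kappa_{\boldsymbol\theta}=\sum_{j\ne I^*}\lambda_j.\tag{11}$$

**Theorem 2 (Lai–Robbins-type formula; QR, Theorem 4).** *Universal efficiency of a policy $\pi$ is equivalent to*

$$\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)\sim\kappa_{\boldsymbol\theta}\ln n\qquad\text{for every }\boldsymbol\theta\in\Theta .$$

QR's Theorems 1 and 2 are the Gaussian cases of these two statements. The next result, also due to QR, shows that efficient policies exist.

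**Proposition 1 (Attainability).** *Some allocation rule satisfies the hypothesis of Theorem 1(a).*

## 6 The "Skeptic's Standoff" game

QR interpret their results through a zero-sum game. The experimenter picks a probability vector $\boldsymbol p$. The skeptic picks a distribution $\boldsymbol q$ over the vectors $\boldsymbol\vartheta\in\mathcal I^k$ that have $\vartheta_j\ge\vartheta_{I^*}$ for some $j\ne I^*$, where $I^*=I^*(\boldsymbol\theta)$. The experimenter receives

$$\Gamma(\boldsymbol p,\boldsymbol q)=\mathbb E_{\boldsymbol\vartheta\sim\boldsymbol q}\left[\frac{\sum_ip_i\,d(\theta_i,\vartheta_i)}{\sum_ip_iC_i(\boldsymbol\theta)}\right].$$

Let $\boldsymbol\vartheta^{j}$ be $\boldsymbol\theta$ with entries $I^*$ and $j$ both replaced by $x_j$. Let $\boldsymbol q^*$ put mass $\lambda_j/\kappa_{\boldsymbol\theta}$ on $\boldsymbol\vartheta^j$.

**Theorem 3 (Equilibrium; QR, Theorem 5).** *The only equilibrium is $(\boldsymbol p^*,\boldsymbol q^*)$, and its value is $1/\kappa_{\boldsymbol\theta}$.*

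## 7 Conclusion

Universal efficiency fixes the instance before the population grows. Both the error bound and the comparison policy may therefore depend on the instance. With that freedom, QR's characterization follows from Chernoff's inequality, a change of measure and the three-point identity.

## Outline of appendix

1. Appendix A solves the allocation problem.
2. Appendices B and C bound the cost from below and from above.
3. Appendix D deduces Theorems 1 and 2.
4. Appendices E and F prove the two complements, Theorem 3 and Proposition 1.

Whenever $\boldsymbol\theta$ is fixed, we label its best arm $1$ and let $j$ range over the other arms. We drop $\boldsymbol\theta$ from $\boldsymbol C=(C_1,\dots,C_k)$, $\Delta_i$, $\kappa$, $\mathbb P$ and $\mathbb E$. For $\boldsymbol w\in[0,\infty)^k$, write

$$D_j(\boldsymbol w)=D_{\boldsymbol\theta,1,j}(w_1,w_j),\qquad D(\boldsymbol w)=\min_jD_j(\boldsymbol w),$$

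and let $\bar\theta_j(\boldsymbol w)$ be the weighted mean at which $D_j(\boldsymbol w)$ is attained. Evaluating (6) there shows that $D_j$ is homogeneous of degree one and jointly continuous in $(\boldsymbol\theta,\boldsymbol w)$. It is positive exactly when $w_1$ and $w_j$ both are.

## A Proof of existence and properties of $\boldsymbol p^*$

**Lemma 1.** *Conditions (9) and (10) have a unique solution $\boldsymbol p^*$ among probability vectors, and $\boldsymbol p^*>\boldsymbol 0$. Every $\boldsymbol w\ge\boldsymbol 0$ satisfies*

$$\boldsymbol C\cdot\boldsymbol w\ge\kappa\,D(\boldsymbol w),$$

*with equality if and only if $\boldsymbol w$ is a multiple of $\boldsymbol p^*$.*

*Proof.* **Existence.** The function $g_j(r)=D_{\boldsymbol\theta,1,j}(1,r)$ is continuous, with $g_j(0)=0$. It is strictly increasing: if $r<r'$, the minimizer $x'$ for $r'$ differs from $\theta_j$, so

$$g_j(r)\le d(\theta_1,x')+r\,d(\theta_j,x')<g_j(r').$$

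For $0<y<y_{\max}=\min_j\sup_rg_j(r)$, the vector $\boldsymbol w(y)=(1,g_2^{-1}(y),\dots,g_k^{-1}(y))$ therefore satisfies (9).

The sum in (10), evaluated at $\boldsymbol w(y)$, is continuous in $y$. As $y\downarrow0$, every $\bar\theta_j$ tends to $\theta_1$, and the sum tends to $0$. As $y\uparrow y_{\max}$, some $w_j$ tends to infinity, so $\bar\theta_j\to\theta_j$ and the sum tends to infinity. Thus the sum equals $1$ for some $y$. Normalizing $\boldsymbol w(y)$ gives a solution.

**Positivity.** If a solution had a zero entry, (9) would force every $D_j$ to vanish. Each $x_j$ would then equal $\theta_1$ or $\theta_j$. Each term in (10) would be $0$ or $\infty$, which is impossible.

**Optimality and uniqueness.** Take any solution $\boldsymbol p^*$, and define $x_j$, $\lambda_j$ and $\kappa$ from it. Equations (10) and (11) say that

$$C_1=\sum_j\lambda_j\,d(\theta_1,x_j),\qquad C_j=\lambda_j\,d(\theta_j,x_j).$$

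Together with (7), they give, for every $\boldsymbol w\ge\boldsymbol 0$,

$$\begin{aligned}\boldsymbol C\cdot\boldsymbol w&=\sum_j\lambda_j\big[w_1\,d(\theta_1,x_j)+w_j\,d(\theta_j,x_j)\big]\\&=\sum_j\lambda_j\big[D_j(\boldsymbol w)+(w_1+w_j)\,d(\bar\theta_j(\boldsymbol w),x_j)\big].\end{aligned}\tag{12}$$

Hence $\boldsymbol C\cdot\boldsymbol w\ge\kappa D(\boldsymbol w)$. By (9), equality holds at multiples of $\boldsymbol p^*$.

Conversely, suppose equality holds at some $\boldsymbol w\ne\boldsymbol 0$. Then $D(\boldsymbol w)>0$, so $\boldsymbol w>\boldsymbol 0$, and (12) forces $\bar\theta_j(\boldsymbol w)=x_j$ for all $j$. This means $w_j/w_1=p_j^*/p_1^*$ for all $j$.

Every solution of (9) and (10) is thus the unique maximizer of $D(\boldsymbol p)/(\boldsymbol C\cdot\boldsymbol p)$ over probability vectors. So there is only one solution. ∎

## B Proof of lower bound on cost

**Proposition 2 (Lower bound).** *Suppose $\mathrm{Cost}_{\boldsymbol\vartheta}(n,\pi)\le n^{o(1)}$ for each $\boldsymbol\vartheta\in\Theta$. Then, for each $\boldsymbol\theta\in\Theta$,*

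$$\liminf_{n\to\infty}\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)/\ln n\ge\kappa .$$

*If moreover $\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)\sim\kappa\ln n$, then $\mathbb E[\boldsymbol N_\tau]/\ln n\to\boldsymbol p^*/D(\boldsymbol p^*)$.*

*Proof.* Fix $\boldsymbol\vartheta\in\Theta$ whose best arm is not $1$, and let $A=\{\tau\le n/2,\ \hat I_\tau=1\}$. Under $\boldsymbol\theta$, the realized cost on $A^c$ is at least $\frac n2\min\{\min_iC_i,\min_j\Delta_j\}$. Under $\boldsymbol\vartheta$, the realized cost on $A$ is at least $\frac n2\Delta_1(\boldsymbol\vartheta)$. Markov's inequality gives

$$\mathbb P(A)\to1,\qquad\mathbb P_{\boldsymbol\vartheta}(A)\le n^{-1+o(1)}.$$

Let $\Lambda$ be the log-likelihood ratio of $\boldsymbol\theta$ to $\boldsymbol\vartheta$ for the outcomes observed before stopping. For $B\in\{A,A^c\}$ we have $\mathbb P_{\boldsymbol\vartheta}(B)=\mathbb E[e^{-\Lambda}\mathbf 1_B]$, so Jensen's inequality gives

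$$\mathbb E[\Lambda\mathbf 1_B]\ge\mathbb P(B)\ln\frac{\mathbb P(B)}{\mathbb P_{\boldsymbol\vartheta}(B)} .$$

Each sample of arm $i$ adds a term with conditional mean $d(\theta_i,\vartheta_i)$ to $\Lambda$, and there are at most $n$ samples. Summing over the two events, and bounding the binary entropy by $\ln 2$, yields

$$\sum_i\mathbb E[N_{\tau,i}]\,d(\theta_i,\vartheta_i)=\mathbb E[\Lambda]\ge\mathbb P(A)\ln\frac1{\mathbb P_{\boldsymbol\vartheta}(A)}-\ln2\ge(1-o(1))\ln n.\tag{13}$$

Let $\boldsymbol w$ be any finite limit point of $\mathbb E[\boldsymbol N_\tau]/\ln n$. By (13), $\sum_iw_i\,d(\theta_i,\vartheta_i)\ge1$ for every such $\boldsymbol\vartheta$. Now replace entries $1$ and $j$ of $\boldsymbol\theta$ by $\bar\theta_j(\boldsymbol w)$. The resulting vector is a limit of instances with distinct entries and $\vartheta_j>\vartheta_1$. By continuity, $D_j(\boldsymbol w)\ge1$ for each $j$. Lemma 1 then gives

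$$\boldsymbol C\cdot\boldsymbol w\ge\kappa D(\boldsymbol w)\ge\kappa .$$

Recall that $\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)\ge\boldsymbol C\cdot\mathbb E[\boldsymbol N_\tau]$ and $\boldsymbol C>\boldsymbol 0$. Along any subsequence on which $\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)/\ln n$ is bounded, the vectors $\mathbb E[\boldsymbol N_\tau]/\ln n$ are therefore bounded and have a limit point. This proves the first claim.

If the cost is asymptotic to $\kappa\ln n$, every limit point also satisfies $\boldsymbol C\cdot\boldsymbol w\le\kappa$. Both inequalities in the last display are then equalities. So $\boldsymbol w$ is a multiple of $\boldsymbol p^*$ with $D(\boldsymbol w)=1$. ∎

## C Proof of upper bound on cost

Generate an infinite sequence of independent outcomes for each arm in advance, and reveal the next one whenever that arm is sampled. This does not change the law of the experiment. If $\bar X_{s,i}$ is the average of the first $s$ outcomes of arm $i$, then $m_{t,i}=\bar X_{N_{t,i},i}$ whenever $N_{t,i}\ge1$.

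### C.1 Bounding the probability of a wrong deployment

**Proposition 3.** *For each $\boldsymbol\theta\in\Theta$ there is a constant $K$ such that, for every allocation rule and every $\gamma>0$,*

$$\mathbb P\big(\exists t:\ \hat I_t\ne1,\ G_t\ge\gamma\big)\le K(1+\gamma)e^{-\gamma}.$$

*Proof.* Fix $c$ with $\max_j\theta_j<c<\theta_1$. Call a value $a$ *misleading* for arm $1$ if $a\le c$, and for arm $j\ne1$ if $a\ge c$. Define

$$W_i=\sup_{s\ge1}\ s\,d(\bar X_{s,i},c)\,\mathbf 1\{\bar X_{s,i}\text{ is misleading for arm }i\}.$$

These variables are independent and do not depend on the allocation rule.

**Tails.** Let $z\ge0$. If $a$ is misleading for arm $i$ and $s\,d(a,c)>z$, then (3) gives $s\,d(a,\theta_i)>z+s\,d(c,\theta_i)$. All such values $a$ lie on one side of $\theta_i$, so their tail events in (4) are nested. Hence $\bar X_{s,i}$ takes such a value with probability at most $e^{-z-s\,d(c,\theta_i)}$. A union bound over $s$ gives

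$$\mathbb P(W_i>z)\le K_ie^{-z},\qquad K_i=\sum_{s\ge0}e^{-s\,d(c,\theta_i)}<\infty.\tag{14}$$

Since $K_i\ge1$, this holds for all real $z$. By continuity of the right side, it also holds for $\mathbb P(W_i\ge z)$.

**A pathwise bound.** Suppose $\hat I_t=j\ne1$ and $G_t>0$. Then every arm has been sampled and $m_{t,1}<m_{t,j}$. Let $x$ be the point of $[m_{t,1},m_{t,j}]$ nearest to $c$; it lies in $\mathcal I$. For each $i\in\{1,j\}$, one of the following holds:

- $x=m_{t,i}$, so that $d(m_{t,i},x)=0$.
- $m_{t,i}$ is misleading for arm $i$ and $x$ lies between $m_{t,i}$ and $c$, so that $d(m_{t,i},x)\le d(m_{t,i},c)$ by (3).

In both cases $N_{t,i}\,d(m_{t,i},x)\le W_i$. Using this $x$ in the infimum (6) gives

$$G_t\le W_1+W_j.\tag{15}$$

**Conclusion.** Split according to the value of $\ell=\lfloor\min\{W_1,\gamma\}\rfloor$. By independence and (14),

$$\mathbb P(W_1+W_j\ge\gamma)\le\sum_{\ell=0}^{\lfloor\gamma\rfloor}\mathbb P(W_1\ge\ell)\,\mathbb P(W_j\ge\gamma-\ell-1)\le eK_1K_j(1+\gamma)e^{-\gamma}.$$

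Summing over $j$ completes the proof. ∎

### C.2 Bounding the total cost

We first record two facts.

For $\delta>0$, let $M_\delta$ be the least positive integer such that $|\bar X_{s,i}-\theta_i|\le\delta$ for all $i$ and all $s\ge M_\delta$. By (4) and a union bound, $\mathbb P(M_\delta>s)$ decays geometrically in $s$. So $M_\delta$ has finite moments of every order.

Next, suppose $\boldsymbol p_t$ converges strongly to a probability vector $\boldsymbol p$, and let $L_\epsilon$ be the time given by Definition 3. Considering $t<L_\epsilon$ and $t\ge L_\epsilon$ separately shows that $|N_{t,i}-tp_i|\le\epsilon t+L_\epsilon$ for all $t$. Therefore

$$\big\|\mathbb E[\boldsymbol N_\tau]-\mathbb E[\tau]\,\boldsymbol p\big\|_\infty\le\epsilon\,\mathbb E[\tau]+\mathbb E[L_\epsilon],\tag{16}$$

where $\mathbb E[L_\epsilon]$ is finite and does not depend on $n$.

**Proposition 4 (Upper bound).** *Let $\pi$ be Algorithm 1 with an allocation rule for which, under $\boldsymbol\theta$, the allocation $\boldsymbol p_t$ converges strongly to some $\boldsymbol p>\boldsymbol 0$. Then*

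$$\limsup_{n\to\infty}\frac{\mathrm{Cost}_{\boldsymbol\theta}(n,\pi)}{\ln n}\le\frac{\boldsymbol C\cdot\boldsymbol p}{D(\boldsymbol p)}<\infty .$$

*For $\boldsymbol p=\boldsymbol p^*$, the bound equals $\kappa$.*

*Proof.* By Proposition 3 and (8), the expected post-experiment cost is, for large $n$, at most

$$n\,\max_j\Delta_j\cdot K(1+\underline\gamma_n)e^{-\underline\gamma_n}=o(\ln n).$$

Fix $0<g<D(\boldsymbol p)$. By continuity, there is $\delta\in(0,\min_ip_i/2)$ such that

$$\|\boldsymbol p_t-\boldsymbol p\|_\infty\le\delta\ \text{ and }\ \|\boldsymbol m_t-\boldsymbol\theta\|_\infty\le\delta\quad\Longrightarrow\quad\hat I_t=1\ \text{ and }\ G_t\ge gt .$$

For $t\ge L_\delta$, the first condition holds and every $N_{t,i}\ge\delta t$. Both conditions therefore hold for $t\ge L_\delta+M_\delta/\delta$. It follows that, for large $n$,

$$\tau\le\big\lceil L_\delta+M_\delta/\delta+\overline\gamma_n/g\big\rceil .$$

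Indeed, either the right side is at least $n$, or the stopping condition holds at that time.

Take expectations, use (8), and let $g\uparrow D(\boldsymbol p)$. This gives $\limsup_n\mathbb E[\tau]/\ln n\le1/D(\boldsymbol p)$. By (16) with $\epsilon\downarrow0$, the within-experiment cost satisfies

$$\limsup_{n\to\infty}\frac{\boldsymbol C\cdot\mathbb E[\boldsymbol N_\tau]}{\ln n}\le\frac{\boldsymbol C\cdot\boldsymbol p}{D(\boldsymbol p)} .$$

The last claim is the equality case of Lemma 1. ∎

## D Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Proposition 2 applies to every consistent policy. So a policy whose cost is at most $(\kappa_{\boldsymbol\theta}+o(1))\ln n$ at every $\boldsymbol\theta$ is universally efficient.

Conversely, let $\pi$ be universally efficient, and fix $\boldsymbol\theta$. Let $\pi^{\boldsymbol\theta}$ be Algorithm 1 with the rule that ignores the data and draws each $I_t$ independently from the fixed vector $\boldsymbol p^*(\boldsymbol\theta)$.

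Under this rule, each $p_{t,i}$ is an average of independent Bernoulli variables. The bound on $M_\delta$, applied to the Bernoulli family, shows that $\boldsymbol p_t$ converges strongly to $\boldsymbol p^*(\boldsymbol\theta)>\boldsymbol 0$ *under every instance*. By Proposition 4, the cost of $\pi^{\boldsymbol\theta}$ is $O(\ln n)$ at every instance. It is also bounded away from zero, since $\tau\ge1$. So $\pi^{\boldsymbol\theta}$ is consistent.

At $\boldsymbol\theta$ itself, Proposition 4 bounds the cost of $\pi^{\boldsymbol\theta}$ by $(\kappa_{\boldsymbol\theta}+o(1))\ln n$. By Definition 2, the same bound holds for $\pi$. Since $\boldsymbol\theta$ was arbitrary, $\pi$ satisfies the hypothesis of Proposition 2, which gives the matching lower bound. ∎

*Proof of Theorem 1.* Lemma 1 gives existence, uniqueness and positivity of $\boldsymbol p^*$.

(a) By Proposition 4, the cost is at most $(\kappa_{\boldsymbol\theta}+o(1))\ln n$ at every $\boldsymbol\theta$. As noted above, this implies universal efficiency.

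(b) Suppose Algorithm 1 is universally efficient and $\boldsymbol p_t$ converges strongly under $\boldsymbol\theta$ to a probability vector $\boldsymbol p$, possibly with zero entries. Theorem 2 and Proposition 2 give $\mathbb E[\boldsymbol N_\tau]/\ln n\to\boldsymbol p^*/D(\boldsymbol p^*)$. Hence $\mathbb E[\tau]\to\infty$ and $\mathbb E[\boldsymbol N_\tau]/\mathbb E[\tau]\to\boldsymbol p^*$. By (16), the same ratio tends to $\boldsymbol p$. So $\boldsymbol p=\boldsymbol p^*$. ∎

## E Proof of Theorem 3

The first equality in (12) says that $\Gamma(\boldsymbol p,\boldsymbol q^*)=1/\kappa$ for every $\boldsymbol p$.

Now suppose $\vartheta_j\ge\vartheta_1$. Apply (2) with $y=x_j$ to arms $1$ and $j$, and use (9) together with $p_1^*(\theta_1-x_j)=p_j^*(x_j-\theta_j)$. This gives

$$\sum_ip_i^*\,d(\theta_i,\vartheta_i)=D(\boldsymbol p^*)+\sum_ip_i^*\,d(\vartheta^j_i,\vartheta_i)+p_1^*(\theta_1-x_j)\big(\eta(\vartheta_j)-\eta(\vartheta_1)\big).$$

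The last two terms are nonnegative, and both vanish exactly when $\boldsymbol\vartheta=\boldsymbol\vartheta^j$. By Lemma 1, $\Gamma(\boldsymbol p^*,\boldsymbol q)\ge1/\kappa$ for all $\boldsymbol q$, with equality exactly when $\boldsymbol q$ is supported on the points $\boldsymbol\vartheta^j$. So $(\boldsymbol p^*,\boldsymbol q^*)$ is an equilibrium with value $1/\kappa$.

Let $(\boldsymbol p,\boldsymbol q)$ be any equilibrium. Then

$$1/\kappa\le\Gamma(\boldsymbol p^*,\boldsymbol q)\le\Gamma(\boldsymbol p,\boldsymbol q)\le\Gamma(\boldsymbol p,\boldsymbol q^*)=1/\kappa .$$

Thus $\boldsymbol q$ is supported on the points $\boldsymbol\vartheta^j$, say with masses $q_j$. Sampling only arm $j$ would earn the experimenter $q_j/\lambda_j$, so $q_j\le\lambda_j/\kappa$. Both sides sum to one over $j$, so $\boldsymbol q=\boldsymbol q^*$.

Finally, the skeptic could answer $\boldsymbol p$ by moving entries $1$ and $j$ to $\bar\theta_j(\boldsymbol p)$, for any $j$. Hence $D(\boldsymbol p)/(\boldsymbol C\cdot\boldsymbol p)\ge1/\kappa$, and Lemma 1 gives $\boldsymbol p=\boldsymbol p^*$. ∎

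## F Construction of a universally efficient policy

*Proof of Proposition 1.* The set $\Theta$ is open, and the best arm is locally constant on it. By Assumption 2, the ratio $D(\boldsymbol p)/(\boldsymbol C\cdot\boldsymbol p)$ is jointly continuous in $(\boldsymbol\theta,\boldsymbol p)$. So if $\boldsymbol\theta^\ell\to\boldsymbol\theta$ in $\Theta$, every limit point of $\boldsymbol p^*(\boldsymbol\theta^\ell)$ maximizes the ratio at $\boldsymbol\theta$. By Lemma 1, it equals $\boldsymbol p^*(\boldsymbol\theta)$. Thus $\boldsymbol p^*(\cdot)$ is continuous.

Define the target $\boldsymbol\psi_t$ to be uniform if $t$ is a perfect square (including $0$) or if $\boldsymbol m_t\notin\Theta$. Otherwise let $\boldsymbol\psi_t=\boldsymbol p^*(\boldsymbol m_t)$. With $\boldsymbol\Psi_t=\sum_{s<t}\boldsymbol\psi_s$, play

$$I_t\in\arg\max_i\,(\Psi_{t,i}-N_{t,i}).$$

These differences sum to zero, so the chosen arm has $N_{t,i}\le\Psi_{t,i}$. By induction, $N_{t,i}\le\Psi_{t,i}+1$ for all $t$ and $i$. Using the zero sum again gives $\|\boldsymbol N_t-\boldsymbol\Psi_t\|_\infty\le k$. There are $\lceil\sqrt t\,\rceil$ perfect squares below $t$, so $N_{t,i}\ge\sqrt t/k-k$.

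Fix $\boldsymbol\theta$ and $\epsilon>0$. Choose $\delta>0$ so that $\|\boldsymbol m-\boldsymbol\theta\|_\infty\le\delta$ implies $\boldsymbol m\in\Theta$ and $\|\boldsymbol p^*(\boldsymbol m)-\boldsymbol p^*(\boldsymbol\theta)\|_\infty\le\epsilon$. From time $T=k^2(M_\delta+k)^2$ onward, every arm has at least $M_\delta$ samples. So the target at every non-square time $t\ge T$ is within $\epsilon$ of $\boldsymbol p^*(\boldsymbol\theta)$. Therefore

$$\|\boldsymbol N_t-t\,\boldsymbol p^*(\boldsymbol\theta)\|_\infty\le k+T+\sqrt t+1+\epsilon t .$$

The right side is at most $3\epsilon t$ once $t\ge(k+T+1)/\epsilon+\epsilon^{-2}$. This time has finite mean because $\mathbb E[M_\delta^2]<\infty$. Hence $\boldsymbol p_t$ converges strongly to $\boldsymbol p^*(\boldsymbol\theta)$. ∎
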